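# Noise Tolerant Reconstruction of Trees from Linearly Many Quartets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a tree with $n$ leaves from random quartets whose reported topologies may be wrong. It is known that $O(n)$ quartets suffice in polynomial time when all quartets are corrupted at the same rate and the two wrong topologies are equally likely. We remove both assumptions. Each quartet may have its own unknown noise distribution, provided the correct topology is more likely than either wrong one by a margin $\lambda$. Our algorithm reaches error $\varepsilon$ from $n\cdot\mathrm{poly}(1/\varepsilon,1/\lambda)$ quartets, in time polynomial in $n$, $1/\varepsilon$ and $1/\lambda$. The guarantee holds edge by edge. An edge with enough leaves on both sides is approximately recovered whenever the quartets that it resolves have a margin, even if an adversary sees the sample and rewrites all the other labels. The same results hold for hierarchical clustering from triplets.

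## I. Introduction

Trees are often learnt from statements about a few leaves at a time. In phylogenetics, a *quartet* says how four species divide into two pairs. In hierarchical clustering, a *triplet* says which two of three objects are most alike. Such statements are unreliable, and they are not equally unreliable. A quartet with a short central path is misreported more often than one with a long central path, and a biased estimator may prefer one wrong answer to the other. The learner seldom knows these error rates.

A natural strategy is to find the tree that contradicts the fewest statements. This succeeds with few samples if the correct answer to each question is the most likely one by some margin. However, the optimization problem is NP-hard [1], and efficient methods used far more samples. Recently Arvanitakis, Chatziafratis, Luo and Makarychev [2] gave a polynomial-time algorithm that needs only $O(n)$ random quartets, which is the optimal order. Their noise is uniform: every quartet is replaced by each wrong topology with the same probability $\eta/2$.

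Here we ask whether linearly many quartets still suffice for an efficient learner when the noise is non-uniform. We show that they do, for every positive margin. The algorithm knows only a lower bound on the margin. It also tolerates an adversary who corrects any number of labels and corrupts a small constant fraction of them. Finally, the margin need not hold throughout the tree, since poorly supported edges do not disturb the recovery of well supported ones.

The algorithm maintains a matrix indexed by pairs of leaves. It updates this matrix only on quartets for which the matrix cannot tell two topologies apart. Because the leaves of a quartet are drawn independently, such quartets are always plentiful. The updates move the matrix towards a true edge until it yields a partition of the leaves that nearly respects that edge. Two rounds of voting then turn these partitions into a tree.

Section II reviews earlier work and defines the model. Section III gives the algorithm and its analysis. Section IV derives the results for whole trees and for triplets, and Section V concludes.

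## II. Noise Tolerant Tree Reconstruction

When all $\binom n4$ quartets are given, the approximation scheme of Jiang, Kearney and Li [3] nearly maximizes the number of agreements, and so it copes with non-uniform noise. Snir and Yuster [4] obtained approximate reconstruction from $\tilde O(n^2)$ sampled quartets. A learner that chooses its own questions can manage with $O(n\log n)$ noisy triplets [5]. The closest work to ours is [2], described above. We know of no published polynomial-time algorithm that uses $O(n)$ random quartets under non-uniform noise.

Asking only for the edges that all relevant quartets support goes back to Buneman [6] and to Berry and Gascuel [7], whose methods examine every quartet. Our margin condition is a three-label form of Massart's condition [8]. Our adversary is of the semi-random kind studied by Feige and Kilian [9].

We now fix the model. Let $V$ be a set of $n\ge4$ leaves and let $\mu$ be a known distribution on $V$. The usual case is uniform $\mu$. We call $\mu(A)$ the *mass* of $A$. A quartet is a tuple $q=(a,b,c,d)\in V^4$. Its three *topologies* are the pairings $ab|cd$, $ac|bd$ and $ad|bc$ of its positions.

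A set $S\subseteq V$ *resolves* $q$ if exactly two entries of $q$ lie in $S$. In that case $S(q)$ is the topology that pairs these entries. Otherwise we put $S(q)=\bot$.

Each edge of a tree divides the leaves into two sets, and we call either of them a *split* of the tree. In a binary tree $T$, every quartet of distinct leaves is resolved by some split. All such splits give the same topology, written $T(q)$. We compare splits and trees by
$$
\operatorname{dist}(S,R)=\min\{\mu(S\triangle R),\ \mu(S\triangle R^c)\},
$$
$$
\Delta(T,T')=P_{q\sim\mu^4}\big[q\text{ has distinct entries and }T(q)\ne T'(q)\big].
$$
For uniform $\mu$, the fraction of four-element sets on which the trees differ is at most $\frac{32}{3}\Delta(T,T')$.

Each quartet $q$ has an arbitrary, unknown distribution $P_q$ on topologies. First, $N$ independent examples $(q_i,y_i^0)$ are drawn, with $q_i\sim\mu^4$ and $y_i^0\sim P_{q_i}$. An adversary then sees the whole sample and replaces the labels $y_i^0$ by labels $y_i$. The learner receives the pairs $(q_i,y_i)$.

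**Definition 1.** A set $S$ is *$\lambda$-supported* if
$$
P_q(S(q))\ge P_q(\ell)+\lambda
$$
for every $q$ that $S$ resolves and every topology $\ell\neq S(q)$. The label $y_i$ is *harmful* to $S$ if $S$ resolves $q_i$ and $y_i\notin\{y_i^0,S(q_i)\}$. The set $S$ is *$(\lambda,\zeta)$-reliable* if it is $\lambda$-supported and at most $\zeta N$ labels are harmful to it.

The definition places no condition on the quartets that $S$ does not resolve, although these make up most of the sample. It does not even assume that the data come from a tree.

Allowing repeated entries is only a convenience. A set that resolves such a tuple must pair the equal entries, so the learner can label the tuple itself. Hence, for uniform $\mu$, our sample can be simulated from $N$ labelled random four-element sets.

The algorithm of [2] converts the sample into a random graph on the leaves whose edge probabilities are determined by the tree. The next example shows that, under non-uniform noise, the rates at which leaves are paired need not determine the tree.

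**Example 1.** Take four rooted subtrees with leaf sets $V_1,\dots,V_4$, each of size $m\ge8$, and let $\mu$ be uniform. Let $T$ join them as $V_1V_2|V_3V_4$ and let $T'$ join them as $V_1V_3|V_2V_4$. The trees differ exactly on quartets with one leaf in each subtree, so $\Delta(T,T')=3/32$.

Report the true topology with probability $(1+2\beta)/3$ and each wrong one with probability $(1-\beta)/3$. The margin is then $\beta$. Use $\beta=1/5$, with the following exceptions. Put $h=3m^2/(5(m-1)^2)\le4/5$.

- Under $T$, use $\beta=1/5+h$ on quartets with two leaves in each of $V_1,V_2$, or two in each of $V_3,V_4$.
- Under $T'$, do the same for $V_1,V_3$ and for $V_2,V_4$.

For leaves $u,v$, sum the probability that they are paired over all four-element sets containing them. If $u\in V_1$ and $v\in V_2$, the sums for $T$ and $T'$ differ by $m^2/5-(m-1)^2h/3=0$. If $u\in V_1$ and $v\in V_4$, no term differs. If $u,v\in V_1$, the exceptions add $\binom m2\,2h/3$ under both trees. The other cases are symmetric. Thus every two leaves are paired equally often under $T$ and $T'$.

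## III. Noise Tolerant Recovery of Splits

Fix $0<\varepsilon\le1/2$ and $0<\lambda\le1$, and set
$$
r=\frac\varepsilon3,\quad \kappa=\Big(\frac r5\Big)^3,\quad \nu=\frac{\lambda\kappa}4,\quad \theta=\frac{\lambda\nu}{52},\quad \gamma=\frac{\lambda\varepsilon\theta}7,\quad \rho=\frac{\gamma\theta}5,\quad \zeta=\frac{\lambda\rho^4}9. \tag{1}
$$
All of these are polynomial in $\varepsilon$ and $\lambda$, and none depends on $n$.

**Theorem 1.** *There are an absolute constant $C_0$ and a randomized algorithm with the following property. Given*
$$
N\ge(\varepsilon\lambda)^{-C_0}\big(n+\ln(1/\delta)\big)
$$
*examples, it outputs a binary tree $\hat T$ on $V$ in expected time $\mathrm{poly}(n,N,1/\varepsilon,1/\lambda)$. With probability at least $1-\delta$, whatever the adversary does, every $(\lambda,\zeta)$-reliable set $S$ with $\varepsilon\le\mu(S)\le1-\varepsilon$ is within distance $\varepsilon$ of a split of $\hat T$.*

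The proof takes up this section. Running time is counted in real arithmetic operations. We write $E$ for expectation under the model, $\hat E$ for the average over the sample, and $I\{\cdot\}$ for an indicator.

### A. Sketches, Cells and Weights

Let $\mathcal X$ be the convex set of positive semidefinite $V\times V$ matrices with diagonal entries at most $1$. All entries of such matrices lie in $[-1,1]$. For any matrix $X$ define
$$
z_X(q)=X_{ac}-X_{ad}-X_{bc}+X_{bd}.
$$

To keep the sample size linear, we replace matrices in $\mathcal X$ by matrices with short descriptions. This use of random projection follows Arriaga and Vempala [10]. Let $k=\lceil32\gamma^{-2}\ln(48/\zeta)\rceil$. Consider vectors $\psi_v\in[-2,2]^k$, $v\in V$, whose coordinates are integer multiples of $\gamma/(8\sqrt k)$. Let $\mathcal Z$ be the set of their Gram matrices, with entries clipped to $[-1,1]$. Then
$$
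\ln|\mathcal Z|\le nk\ln(1+32\sqrt k/\gamma). \tag{2}
$$
We call $Z\in\mathcal Z$ a *sketch* of $X$ if, for all but $\zeta N$ of the sample quartets $(a,b,c,d)$, each of the entries $ac,ad,bc,bd$ of $Z$ is within $\gamma$ of the same entry of $X$.

**Lemma 1.** *For any sample and any $X\in\mathcal X$, a sketch of $X$ can be found in expected polynomial time.*

*Proof.* Write $X_{uv}=\langle\phi_u,\phi_v\rangle$ with $\|\phi_v\|\le1$. Let $\Gamma$ be a $k\times n$ matrix with independent $\mathcal N(0,1/k)$ entries. If $\|\Gamma\phi_v\|>2$, put $\psi_v=0$. Otherwise obtain $\psi_v$ by rounding the coordinates of $\Gamma\phi_v$ towards zero onto the grid. Rounding moves the vector by at most $\gamma/8$.

For a fixed vector $x$, the chi-squared tail bound [11, Example 2.11] gives
$$
P\Big[\,\big|\|\Gamma x\|^2-\|x\|^2\big|>\tfrac\gamma2\|x\|^2\Big]\le2e^{-k\gamma^2/32}.
$$
Fix a sample quartet. Apply this bound to its four vectors $\phi_v$ and to the eight vectors $\phi_u\pm\phi_v$ with $u\in\{a,b\}$, $v\in\{c,d\}$. All twelve estimates hold except with probability $24e^{-k\gamma^2/32}\le\zeta/2$.

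When they hold, polarization gives $|\langle\Gamma\phi_u,\Gamma\phi_v\rangle-X_{uv}|\le\gamma/2$. The four projected vectors have norm at most $2$, so rounding changes each inner product by at most $\gamma/2$. Clipping does not increase the error.

By Markov's inequality we obtain a sketch with probability at least $1/2$. The property can be checked, so we repeat until it holds. ∎

For $Z\in\mathcal Z$ and $c,d\in V$, let $\Pi^Z_{cd}$ be the partition of $V$ according to the value of $\lfloor(Z_{vc}-Z_{vd})/\gamma\rfloor$. It has at most $5/\gamma$ cells. A cell is *heavy* if its mass is at least $\rho$, and *light* otherwise. The light cells have total mass at most $5\rho/\gamma=\theta$. Define
$$
w_Z(q)=\begin{cases}1/\mu(A)&\text{if $a$ and $b$ lie in the same heavy cell $A$ of }\Pi^Z_{cd},\\0&\text{otherwise.}\end{cases}
$$
Directly from this definition,
$$
0\le w_Z\le1/\rho,\qquad E[w_Z]\le1,\qquad w_Z(q)>0\ \Rightarrow\ |z_Z(q)|\le\gamma. \tag{3}
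$$

### B. Effect of the Noise

A *box* is a set $A\times B\times C\times D\subseteq V^4$. Let $\mathcal F$ consist of the indicators of all boxes and the functions $\rho w_Z$, $Z\in\mathcal Z$. These functions take values in $[0,1]$, and the family does not depend on the sample. Its size is at most $16^n+|\mathcal Z|$. By (1) and (2), we can choose $C_0$ so that
$$
N\ge2\zeta^{-2}\ln\big(18\cdot2^n|\mathcal F|/\delta\big). \tag{4}
$$

The next lemma uses the fact that non-uniform noise only multiplies the advantage of a correct answer by a positive factor at each point. Manwani and Sastry [12, Theorem 1] used this argument for the 0-1 loss.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$, all $S\subseteq V$, all topologies $\ell\ne\ell'$, and all actions of the adversary.*

*(i) $\hat E[f\,I\{S(q)\ne\ell\}]\le E[f\,I\{S(q)\neq\ell\}]+\zeta$. In particular, taking $S=\emptyset$, we have $\hat E[f]\le E[f]+\zeta$.*

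*(ii) If $S$ is $(\lambda,\zeta)$-reliable, then*
$$
\hat E\Big[f\,I\{S(q)=\ell\}\big(I\{y=\ell\}-I\{y=\ell'\}\big)\Big]\ge\lambda\,E\big[f\,I\{S(q)=\ell\}\big]-3\zeta .
$$

*Proof.* Consider the functions averaged in (i) and (ii), with $y^0$ in place of $y$. There are at most $9\cdot2^n|\mathcal F|$ of them, and each takes values in $[-1,1]$. By Hoeffding's inequality and (4), with probability at least $1-\delta$ all their sample averages are within $\zeta$ of their means. This gives (i).

For (ii), condition on a quartet $q$ with $S(q)=\ell$. The mean of $I\{y^0=\ell\}-I\{y^0=\ell'\}$ is then at least $\lambda$. Since $f\ge0$, the claim holds for the labels $y^0$, with $\zeta$ in place of $3\zeta$.

Now pass to the labels $y$. Terms with $S(q_i)\ne\ell$ remain zero. In any other term, changing the label to $\ell$ cannot lower the value. Every remaining change is harmful to $S$ and lowers its term by at most $2$. These changes cost at most $2\zeta$ in the average. ∎

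For the rest of the section we assume the event of Lemma 2. We also fix a $(\lambda,\zeta)$-reliable set $S$ with $\varepsilon\le\mu(S)\le1-\varepsilon$. The algorithm does not depend on $S$.

The *votes* for a topology in a box are the sample quartets in the box that carry this topology as their label.

**Lemma 3.** *Let $Q$ be a box whose four sides each have mass at least $\rho$. Suppose that $P[S(q)\ne\ell\mid q\in Q]\le\lambda/4$. Then $\ell$ has strictly more votes in $Q$ than any other topology.*

*Proof.* Let $p=\mu^4(Q)\ge\rho^4$. Apply Lemma 2(ii) to the part of $Q$ where $S(q)=\ell$, and Lemma 2(i) to the rest. For $\ell'\ne\ell$ this gives
$$
\hat E\big[I\{q\in Q\}(I\{y=\ell\}-I\{y=\ell'\})\big]\ge\Big(\tfrac34\lambda p-3\zeta\Big)-\Big(\tfrac14\lambda p+\zeta\Big)\ge\tfrac12\lambda\rho^4-4\zeta>0.\qquad∎
$$

### C. Finding a Nearly Pure Partition

The *impurity* of a partition $\Pi$ is
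$$
\operatorname{imp}(\Pi)=\sum_{A\in\Pi\text{ heavy}}\min\{\mu(A\cap S),\ \mu(A\setminus S)\}.
$$
Let $\xi(y)$ equal $+1$ if $y=ac|bd$, $-1$ if $y=ad|bc$, and $0$ if $y=ab|cd$.

**Stage 1.** Start from $X_1=0$. For $t=1,\dots,M$, where $M=\lceil18n^2/\gamma^2\rceil$, do the following.

1. Compute a sketch $Z_t$ of $X_t$. Record the partitions $\Pi^{Z_t}_{cd}$ for all $c,d\in V$.
2. Let $G_t$ be the symmetric part of $\hat E\big[w_{Z_t}(q)\,\xi(y)\,(e_a-e_b)(e_c-e_d)^{\top}\big]$, where the $e_v$ are the coordinate vectors.
3. Let $X_{t+1}\in\mathcal X$ be within $\gamma^2/(100n)$ of the projection of $X_t+\frac\gamma9G_t$ onto $\mathcal X$.

Matrix norms and projections refer to the Frobenius inner product. Step 3 is a semidefinite program, solvable to this accuracy in polynomial time.

This is a projected gradient method [13]. Updating on examples near the current decision boundary is a known technique for halfspaces under bounded noise [14], [15], and gradient methods on reweighted samples appear in [16]. The analyses in [14], [15] use regularity of the feature density to ensure that such examples are informative. Here the independence of $a$ and $b$ plays that role, in (6) below.

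**Lemma 4.** *Some recorded partition has impurity at most $\theta$.*

*Proof.* Suppose not. Let $s\in\{0,1\}^V$ be the indicator vector of $S$, and let $X^*=ss^\top\in\mathcal X$. We show that every round moves $X_t$ closer to $X^*$. Fix $t$ and write $w=w_{Z_t}$. For symmetric $X$,
$$
\langle G_t,X\rangle=\hat E[w(q)\,\xi(y)\,z_X(q)].
$$

We have $z_{X^*}(q)=(s_a-s_b)(s_c-s_d)$. This equals $+1$ when $S(q)=ac|bd$, equals $-1$ when $S(q)=ad|bc$, and vanishes otherwise. Apply Lemma 2(ii) to $f=\rho w$, once for each ordering of these two topologies, and add the results. We get
$$
\langle G_t,X^*\rangle\ge\lambda\,E\big[w\,|z_{X^*}|\big]-6\zeta/\rho. \tag{5}
$$
Given $c$ and $d$, the leaves $a$ and $b$ are independent draws from $\mu$. Hence
$$
E\big[w\,|z_{X^*}|\big]=\sum_{c,d}\mu(c)\mu(d)\,|s_c-s_d|\sum_{A\in\Pi^{Z_t}_{cd}\text{ heavy}}\frac{2\,\mu(A\cap S)\,\mu(A\setminus S)}{\mu(A)}. \tag{6}
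$$
Since $2xx'/(x+x')\ge\min\{x,x'\}$, the inner sum is at least the impurity, which exceeds $\theta$. So (6) is at least $2\mu(S)(1-\mu(S))\theta\ge\varepsilon\theta$. By (5) and (1),
$$
\langle G_t,X^*\rangle\ge7\gamma-6\zeta/\rho .
$$

Next we bound $\langle G_t,X_t\rangle$, using nothing about the labels. On a sample quartet where the sketch is accurate and $w>0$, (3) gives $|z_{X_t}|\le5\gamma$. There are at most $\zeta N$ quartets where the sketch is inaccurate, and on them $w|z_{X_t}|\le4/\rho$. Lemma 2(i) gives $\hat E[w]\le1+\zeta/\rho$. Therefore
$$
\langle G_t,X_t\rangle\le5\gamma(1+\zeta/\rho)+4\zeta/\rho .
$$
By (1), $\zeta/\rho\le\gamma/45$. It follows that
$$
\langle G_t,X^*-X_t\rangle\ge2\gamma-15\zeta/\rho\ge\gamma,\qquad \|G_t\|\le2\hat E[w]\le3 .
$$
Consequently,
$$
\big\|X_t+\tfrac\gamma9G_t-X^*\big\|^2\le\|X_t-X^*\|^2-\tfrac{2\gamma^2}9+\tfrac{\gamma^2}9 .
$$

Exact projection onto $\mathcal X$ does not increase the distance to $X^*$. The diameter of $\mathcal X$ is at most $2n$, so the error allowed in step 3 adds at most $\gamma^2/20$ to the squared distance. Thus each round lowers $\|X_t-X^*\|^2$ by more than $\gamma^2/18$. Initially this quantity is $\|X^*\|^2\le n^2$, so after $M$ rounds it would be negative. This is a contradiction. ∎

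### D. From Partitions to Candidate Splits

By Lemma 4, the set $S$ is nearly a union of cells of some recorded partition. There are exponentially many such unions. We obtain a short list by ranking the cells by their wins, as in [17].

**Stage 2.** For every recorded partition, and every ordered pair $(C,D)$ of its heavy cells, do the following.

1. Play one match between every two distinct heavy cells $A,B$, taken in any fixed order. The cell $A$ wins if $ac|bd$ has more votes than $ad|bc$ in $A\times B\times C\times D$. Otherwise $B$ wins.
2. Give each heavy cell $A$ a score equal to $\mu(A)/2$ plus the total mass of the cells it beats.
3. For every threshold, list as a *candidate* the union of the heavy cells whose scores exceed it.

There are $O(Mn^2\gamma^{-3})$ candidates.

**Lemma 5.** *Some candidate $R$ satisfies $\mu(R\triangle S)\le\nu$.*

*Proof.* Take the partition given by Lemma 4. Call a heavy cell $A$ *inner* if $\mu(A\setminus S)\le\frac\lambda{16}\mu(A)$, and *outer* if $\mu(A\cap S)\le\frac\lambda{16}\mu(A)$. Call all other cells, including the light ones, *bad*. The total mass $\beta$ of the bad cells satisfies
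$$
\beta\le\theta+16\theta/\lambda\le17\theta/\lambda .
$$
If there were no inner cell, we would have $\mu(S)\le\theta+\beta<\varepsilon$. So there is an inner cell $C$, and likewise an outer cell $D$. Consider the matches played for this pair $(C,D)$.

Suppose $A$ is inner and $B$ is outer. A random quartet of $A\times B\times C\times D$ has $a,c\in S$ and $b,d\notin S$, except with probability at most $4\cdot\lambda/16$. By Lemma 3, $A$ wins. If $A$ is outer and $B$ is inner, the same argument with $ad|bc$ shows that $B$ wins. Thus every inner cell beats every outer cell.

Let $\omega$ be the total mass of the outer cells. Every outer cell has score at most $\omega+\beta$. Let $R$ be the candidate for the threshold $\omega+\beta$. It contains no outer cell.

Let $\mathcal A$ be the family of inner cells omitted from $R$, and let $x$ be their total mass. For $A\in\mathcal A$, let $g(A)$ be $\mu(A)/2$ plus the mass of the cells of $\mathcal A$ that $A$ beats. The score of $A$ is at least $\omega+g(A)$, so $g(A)\le\beta$. Each match has exactly one winner, and hence
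$$
\frac{x^2}2=\sum_{A\in\mathcal A}\mu(A)\,g(A)\le\beta x .
$$
Thus $x\le2\beta$. On outer cells, and on inner cells contained in $R$, the sets $R$ and $S$ differ in total mass at most $\theta$. Therefore
$$
\mu(R\triangle S)\le\theta+\beta+x\le52\theta/\lambda=\nu.\qquad∎
$$

### E. From Candidates to a Tree

The *quadrants* of two sets $R,R'$ are
$$
R\cap R',\qquad R\setminus R',\qquad R'\setminus R,\qquad (R\cup R')^c .
$$
The two sets *cross* if every quadrant has mass at least $\kappa$. They are *compatible* if some quadrant is empty. We use Buneman's theorem [6]: any pairwise compatible family of nonempty proper subsets of a finite set is contained among the splits of a tree on that set. Such a tree can be built in polynomial time.

**Stage 3.**

1. For every crossing pair of candidates $R,R'$, form the box whose sides are their quadrants, in the order above. On this box $R$ gives $ab|cd$ and $R'$ gives $ac|bd$. Discard each of the two whose topology fails to get strictly more votes than the other's.
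2. Among the surviving candidates, greedily choose a maximal family $\mathcal R$ with pairwise distances greater than $r$.
3. No two survivors cross. For each pair in $\mathcal R$, delete from $V$ one quadrant of mass less than $\kappa$. Let $V'$ be the set of remaining leaves.
4. The restrictions of the members of $\mathcal R$ to $V'$ are pairwise compatible. Build a tree on $V'$ that has all the nontrivial ones as splits. Attach the deleted leaves anywhere, and refine the result to a binary tree $\hat T$.

**Lemma 6.** *The deleted leaves have total mass at most $r/2$.*

*Proof.* Let $m=\lfloor10/r\rfloor+2\le11/r$. For any subfamily of $\mathcal R$ with at most $m$ members, the quadrants deleted for its pairs have total mass at most
$$
\binom m2\kappa\le\frac{121}{2r^2}\cdot\frac{r^3}{125}\le\frac r2 .
$$
So it suffices to show that $|\mathcal R|<m$.

Suppose otherwise. Take $m$ members, delete only the quadrants for their pairs, and restrict the members to the remaining leaves. Fix a remaining leaf, and complement those members that contain it. By compatibility, any two of the resulting sets are nested or disjoint. Any two also have a symmetric difference of mass greater than $r/2$.

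At most one of these sets has mass at most $r/4$, and we put it aside. The others form a forest under inclusion, whose nodes are of three kinds.

- The minimal sets are disjoint and have mass greater than $r/4$. There are at most $4/r$ of them.
- The sets with two or more children are no more numerous than the minimal sets.
- For a set with exactly one child, the part outside the child has mass greater than $r/2$. These parts are pairwise disjoint, so there are at most $2/r$ such sets.

Hence $m\le10/r+1$, which contradicts the choice of $m$. ∎

*Proof of Theorem 1.* All three stages take expected polynomial time. Assume the event of Lemma 2, and let $R$ be the candidate that Lemma 5 gives for $S$.

We claim that $R$ survives. Consider its box with any candidate that crosses it. The four sides are disjoint, and each has mass at least $\kappa\ge\rho$. A random quartet of the box therefore has an entry in $R\triangle S$ with probability at most $\nu/\kappa=\lambda/4$. On every other quartet of the box, $S(q)=R(q)$. By Lemma 3, the topology given by $R$ gets strictly more votes. This proves the claim.

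By maximality, some $R'\in\mathcal R$ has $\operatorname{dist}(R,R')\le r$. Both $S$ and $S^c$ have mass at least $\varepsilon>\nu+r+r/2$, so by Lemma 6 the restriction of $R'$ to $V'$ is nontrivial. Hence $\hat T$ has a split that agrees with $R'$ on $V'$. Its distance from $S$ is at most $\nu+r+r/2<\varepsilon$.

The event of Lemma 2 does not depend on $S$. So the conclusion holds simultaneously for all the sets in the theorem. ∎

## IV. Some Consequences

### A. Recovering the Whole Tree

**Corollary 1.** *There is an absolute constant $C_1$ for which the following holds. Let $T$ be a binary tree such that $P_q(T(q))\ge P_q(\ell)+\lambda$ for every quartet $q$ of distinct leaves and every $\ell\ne T(q)$. Let $N\ge(\varepsilon\lambda)^{-C_1}(n+\ln(1/\delta))$. Suppose the adversary changes any number of labels to the correct topology, and at most $(\varepsilon\lambda)^{C_1}N$ labels arbitrarily. Then one can find, in expected polynomial time, a tree $\hat T$ such that $\Delta(T,\hat T)\le\varepsilon$ with probability at least $1-\delta$.*

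*Proof.* Let $\alpha=\varepsilon/52$, and run the algorithm of Theorem 1 with accuracy $\alpha^2$. For $C_1$ large enough, the sample is large enough and every split of $T$ is reliable. We show that a small number of splits resolve almost all quartets.

Root $T$ at a leaf and cut the edge at that leaf. In the rest of the tree, repeatedly cut a lowest edge that still has mass at least $\alpha$ attached below it. This makes at most $1/\alpha+1$ cuts. Since $T$ is binary, each resulting piece is a single leaf or has mass less than $2\alpha$.

Let $H$ be the smallest subtree containing all the cut edges. *Mark* the cut edges, and also the three edges at each vertex that has degree three in $H$. If there are $j\ge2$ cuts, then $H$ has at most $j$ leaves and so at most $j-2$ such vertices. Thus at most $4/\alpha$ edges are marked.

Consider a quartet of distinct leaves that no marked edge resolves. Its central path has no marked edge, and so lies within one piece. Suppose three of its leaves lay outside this piece. The paths from the central path to these leaves would each contain a cut edge. One end of the central path would then have degree three in $H$, and the central path would contain a marked edge. Hence two of the leaves lie in the piece, which has mass less than $2\alpha$. Such quartets have probability at most $6\cdot2\alpha=12\alpha$.

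Now drop the marked splits that have a side of mass less than $\alpha$. Each of them resolves a random quartet with probability at most $6\alpha^2$, so this loses probability at most $24\alpha$.

By Theorem 1, each remaining marked split is within distance $\alpha^2$ of a split of $\hat T$. The leaves misplaced by any of these approximations have total mass at most $4\alpha$. A random quartet contains such a leaf with probability at most $16\alpha$.

On all other quartets of distinct leaves, $T$ and $\hat T$ agree. Thus $\Delta(T,\hat T)\le(12+24+16)\alpha=\varepsilon$. ∎

**Remark 1.** Uniform noise of rate $\eta<2/3$ is the special case $\lambda=1-3\eta/2$. So Corollary 1 covers the noise model of [2], and its linear dependence on $n$ is optimal already in that case.

**Remark 2.** Non-uniform noise is built into the multispecies coalescent. There a quartet with a central path of length $x$, in coalescent units, shows the true topology with probability $1-\frac23e^{-x}$ and each wrong one with probability $\frac13e^{-x}$ [18]. An edge of length at least $x$ is therefore $(1-e^{-x})$-supported. If the quartets come from independent gene trees, Theorem 1 applies to this edge however short the other edges are.

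### B. Hierarchical Clustering from Triplets

Now let $T$ be a rooted binary tree. An example consists of three independent leaves $a,b,c$ and a noisy report of which two are closest. Attach a new leaf $o$ above the root. The triplet is then the quartet $(a,b,c,o)$, and the clusters of $T$ are the splits that omit $o$. Definition 1 applies without change to sets $S\subseteq V$.

**Corollary 2.** *Theorem 1 and Corollary 1 hold for triplets, with rooted trees in place of trees, clusters in place of splits, and $\mu(S\triangle R)$ as the distance.*

*Proof.* Index the matrices by $V\cup\{o\}$ and fix $d=o$ throughout. Partitions are still partitions of $V$. The fourth side of every box is $\{o\}$, which counts as having mass one. Lemmas 1–3 then have the same proofs. The other changes are as follows.

- In Lemma 4, the sum (6) runs over $c$ alone and $s_o=0$. It is at least $\mu(S)\theta\ge\varepsilon\theta$, as required.
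- In Stage 2 and Lemma 5, take $D=\{o\}$.
- In Stage 3, use only the first three quadrants to define crossing and to delete leaves. After deletion, the chosen sets are nested or disjoint. So Lemma 6 needs no complementation, and the sets are clusters of a rooted tree.

In the proof of Corollary 1, root the tree at $o$. Only the loss from dropped splits needs a new estimate. A marked cluster of mass less than $\alpha$ resolves a triplet with probability at most $3\alpha^2$, which gives at most $12\alpha$ in total. The marked clusters of mass greater than $1-\alpha$ are nested. A triplet resolved by any of them has a leaf outside the smallest one, and this has probability at most $3\alpha$. The loss is again at most $24\alpha$. ∎

## V. Conclusion

Uniformity of the noise is not needed to learn a tree efficiently from linearly many random quartets or triplets. It is enough that the correct answer be the most likely one by a margin. Each edge needs this only on the quartets it resolves, and the remaining labels may be adversarial.

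The dependence on $n$ is optimal, but the polynomial in the other parameters has large degree. Our parameter choices give $\tilde O(n\lambda^{-48}\varepsilon^{-64})$ samples in Theorem 1 for constant $\delta$, where the hidden logarithms involve only $\varepsilon$ and $\lambda$. We have not determined the best exponents attainable in polynomial time. The proof also relies on the leaves of a quartet being drawn independently from one distribution, and it does not cover arbitrary distributions on quartets.
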